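# A Short Proof of the Forster–Warmuth Bound for Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forster and Warmuth gave an algorithm for linear regression in $\mathbb R^n$ whose relative expected instantaneous loss in trial $T$ is at most $2nY^2/T$, for any distribution with outcomes in $[-Y,Y]$. We prove their theorem, including its two distribution-dependent refinements, in a few lines. The error of the algorithm has the form $y-cv$, and the corresponding coordinate of an orthogonal projection of the outcome vector is $cy-v$. The squares of these two numbers differ by $(1-c^2)(y^2-v^2)$, and the theorem follows by symmetry. In a separate section we combine the same projection with an additional argument to show that Vovk's unmodified prediction satisfies the bound with $5/4$ in place of $2$.

*Contents.*

0. Introduction.
1. Notation and preliminaries.
2. Linear regression.
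3. Vovk's prediction.
4. Conclusion.

Appendix: Proof of Lemma 3.1.

## 0. INTRODUCTION

A learner receives $T-1$ *examples*, each an *instance* $x_t\in\mathbb R^n$ paired with an *outcome* $y_t\in[-Y,Y]$. It is then shown one more instance $x_T$, makes a *prediction* for $y_T$, and pays the squared error. All $T$ examples are drawn independently from one unknown distribution. The learner's goal is an expected loss close to that of the best linear function.

Forster and Warmuth [2, Theorem 6.2] proved that the difference can be kept below $2nY^2/T$ with no assumption on the instances. Their algorithm shrinks the on-line prediction of Vovk [12] (see also Azoury and Warmuth [1]) by a factor that depends on the instances. Their analysis builds on the leave-one-out method of Haussler *et al.* [3]. It runs the algorithm on $T$ reduced samples, determines the linear function of least sample error, and expands the difference of the two losses.

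We give a shorter proof that works with the vector of outcomes in $\mathbb R^T$. The algorithm is evaluated once and no minimization problem is solved. All the matrix facts needed come from a single one, that a certain matrix is an orthogonal projection. Two ideas are retained from [2]: the use of symmetry among the examples, and the comparison with a residual computed from all $T$ of them.

Section 1 fixes the notation. Section 2.1 reviews the earlier proofs, and Section 2.2 contains the whole of the new one. Section 3 and the Appendix are not needed for it. They give an $O(1/T)$ bound for Vovk's original prediction, which was left open in [2].

## 1. NOTATION AND PRELIMINARIES

Vectors are columns, a prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm. The examples $z_t=(x_t,y_t)$, $1\le t\le T$, are i.i.d. with distribution $\mathcal D$ on $\mathbb R^n\times[-Y,Y]$, and $\mathrm E$ is the expectation over all of them. The expected loss of a comparator $w\in\mathbb R^n$ is $R(w):=\mathrm E(y_1-w\cdot x_1)^2\in[0,\infty]$. A prediction $\hat y_T$ is a function of $z_1,\dots,z_{T-1}$ and $x_T$. Its *relative expected instantaneous loss* is

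$$\mathrm E(y_T-\hat y_T)^2-\inf_{w\in\mathbb R^n}R(w).$$

The infimum is finite because $R(0)\le Y^2$.

Let $X$ be the $T\times n$ matrix with rows $x_1',\dots,x_T'$, and put

$$\mathbf y:=(y_1,\dots,y_T)',\qquad A_T:=X'X=\sum_{t=1}^Tx_tx_t',\qquad b_{T-1}:=\sum_{t=1}^{T-1}y_tx_t .$$

Write $A_T=\sum_i\lambda_iq_iq_i'$ with orthonormal vectors $q_i$ and numbers $\lambda_i>0$. The pseudoinverse of $A_T$ is $A_T^+=\sum_i\lambda_i^{-1}q_iq_i'$.

## 2. LINEAR REGRESSION

### 2.1. Known Results

The original proof in [2] uses the auxiliary results listed in Fig. 1. Vaškevičius and Zhivotovskiy [11, Appendix E] present the same leave-one-out analysis in terms of leverage scores and the minimum-norm least squares solution. Mourtada *et al.* use leave-one-out arguments for truncated least squares, where they obtain the constant $8$ [7], and for a ridge version of the algorithm [8]. Yang *et al.* [13] apply the algorithm to series regression.

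| Forster and Warmuth [2] | Section 2.2 |
|---|---|
| Reduction to the leave-one-out loss (Theorem 3.1) | Symmetry, applied after the algorithm has been eliminated |
| Lemmas A.1 and A.2, a calculation for inequality (14), and the quoted Theorem 6.1 | $H$ is an orthogonal projection |
| Minimizer of the sample error, by convexity and a gradient | A projection does not increase length |
| Expansion into ten terms, then sign estimates | Identity (2) |

**FIG. 1.** The steps of the original proof and what replaces them.

The matrix $H$ below is the classical hat matrix of regression (see Hoaglin and Welsch [4]); its link to leverage scores is also noted in [11]. Identity (2) is a factored form of the expansion in [2], where the shrinking factor was chosen to cancel the terms linear in the outcome.

### 2.2. A Short Proof

Let

$$H:=XA_T^+X',\qquad h_t:=H_{tt}=x_t'A_T^+x_t .$$

Then $H=\sum_iu_iu_i'$, where the vectors $u_i:=Xq_i/\sqrt{\lambda_i}$ are orthonormal. They span the column space of $X$, because $\|Xq\|^2=q'A_Tq=0$ whenever $q$ is orthogonal to all $q_i$. So $H$ is the orthogonal projection onto this space. In particular,

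$$0\le h_t\le1,\qquad \sum_{t=1}^Th_t=\operatorname{rank}X=\dim\operatorname{span}\{x_1,\dots,x_T\}\le n. \tag{1}$$

**THEOREM 2.1** (Forster and Warmuth [2]). *For every distribution $\mathcal D$ on $\mathbb R^n\times[-Y,Y]$, the prediction*

$$\hat y_T:=(1-x_T'A_T^+x_T)\,b_{T-1}'A_T^+x_T$$

*satisfies*

$$
\begin{aligned}
\mathrm E(y_T-\hat y_T)^2-\inf_{w\in\mathbb R^n}R(w)
&\le\frac2T\,\mathrm E\sum_{t=1}^Ty_t^2\,x_t'A_T^+x_t\\
&\le\frac{2Y^2}T\,\mathrm E\dim\operatorname{span}\{x_1,\dots,x_T\}\;\le\;\frac{2nY^2}T .
\end{aligned}
$$

*Proof.* Put $c:=1-h_T$, $v:=b_{T-1}'A_T^+x_T$ and $r:=(I-H)\mathbf y$. The last coordinate of $H\mathbf y$ is $v+h_Ty_T$, so

$$y_T-\hat y_T=y_T-cv,\qquad r_T=cy_T-v .$$

The squares of these two numbers have the same cross term. Since $0\le1-c^2\le2h_T$,

$$(y_T-\hat y_T)^2-r_T^2=(1-c^2)(y_T^2-v^2)\le2h_Ty_T^2. \tag{2}$$

Permuting the examples permutes the numbers $r_t^2+2h_ty_t^2$, so they all have the same expectation. Hence

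$$T\,\mathrm E(y_T-\hat y_T)^2\le\mathrm E\|r\|^2+2\,\mathrm E\sum_{t=1}^Th_ty_t^2 .$$

For every $w$ we have $r=(I-H)(\mathbf y-Xw)$, and therefore $\mathrm E\|r\|^2\le\mathrm E\|\mathbf y-Xw\|^2=T\,R(w)$. This is the first inequality. The other two follow from (1). ∎

Singular $A_T$ and instances with $h_T=1$ need no separate treatment, and exchangeability of the examples is enough. Note that the bound $\|r\|^2+2\sum_th_ty_t^2$ has the form of the $C_p$ criterion of Mallows [6], with $y_t^2$ in the role of the noise variance.

## 3. VOVK'S PREDICTION

The number $v$ above is Vovk's prediction. Forster and Warmuth [2, Sect. 6.2] report that they could not obtain an $O(1/T)$ bound for it. Qian and Xu [9, Appendix A] study the leave-one-out loss of such a predictor for fixed instances. We are not aware of an earlier proof of Theorem 3.1 below.

When example $t$ plays the role of the last one, the error of Vovk's prediction is

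$$e_t:=y_t-\sum_{s\ne t}H_{ts}y_s=r_t+h_ty_t .$$

Here a worst-case comparison of $\|e\|^2$ with $\|r\|^2$ is too weak. For $n=1$ and the sample consisting of $m^2$ copies of $(1,1)$ and one copy of $(m,-1)$, the difference is at least $2\sum_th_ty_tr_t\ge(m+1)/2\ge\sqrt T/2$. We therefore use independence, through the following lemma. It is proved in the Appendix.

**LEMMA 3.1.** *Let $R(w)<\infty$, $\varepsilon_t:=y_t-w\cdot x_t$ and $\eta_t:=\varepsilon_t+h_ty_t$. Then for $s\ne t$,*

$$\mathrm E\big(H_{st}\eta_s\eta_t+(H_{st})^3y_sy_t\big)\ge0 .$$

**THEOREM 3.1.** *For every distribution $\mathcal D$ on $\mathbb R^n\times[-Y,Y]$, the prediction $v=b_{T-1}'A_T^+x_T$ satisfies*

$$\mathrm E(y_T-v)^2-\inf_{w\in\mathbb R^n}R(w)\le\frac1T\,\mathrm E\sum_{t=1}^T\big(1+h_t(1-h_t)\big)h_ty_t^2\le\frac{5nY^2}{4T}.$$

*Proof.* Fix $w$ with $R(w)<\infty$ and let $p:=(h_1y_1,\dots,h_Ty_T)'$. Then $e=(I-H)\varepsilon+p=(I-H)\eta+Hp$, and the last two vectors are orthogonal. Thus

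$$\|e\|^2\le\eta'(I-H)\eta+\|p\|^2=\sum_t\big((1-h_t)\eta_t^2+h_t^2y_t^2\big)-\sum_{s\ne t}H_{st}\eta_s\eta_t .$$

The terms of the first sum satisfy

$$(1-h_t)\eta_t^2+h_t^2y_t^2=\varepsilon_t^2+h_ty_t^2-h_t\big(\varepsilon_t-(1-h_t)y_t\big)^2\le\varepsilon_t^2+h_ty_t^2 .$$

Applying Lemma 3.1 to the second sum gives

$$\mathrm E\|e\|^2\le T\,R(w)+\mathrm E\sum_th_ty_t^2+\mathrm E\sum_{s\ne t}(H_{st})^3y_sy_t .$$

By the Schur product theorem (Horn and Johnson [5, Theorem 7.5.3]), an entrywise product of positive semi-definite matrices is positive semi-definite. For the three matrices $I-H$, $H$, $H$ and the vector $\mathbf y$, this says that

$$\sum_{s\ne t}(H_{st})^3y_sy_t\le\sum_t(1-h_t)h_t^2y_t^2 .$$

Symmetry gives $\mathrm E\|e\|^2=T\,\mathrm E(y_T-v)^2$, which proves the first inequality. The second follows from $h_t(1-h_t)\le1/4$ and (1). ∎

## 4. CONCLUSION

The theorem of Forster and Warmuth follows from one projection, one identity between two squares, and symmetry. Their shrinking factor is what makes the identity available. Theorem 3.1 shows that the factor can be dropped at the price of a longer proof, and that the constant in the bound then improves to $5/4$.

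Forster and Warmuth also proved a lower bound of $(n-o(1))Y^2/T$ and conjectured a matching upper bound. We have not proved that conjecture.

## APPENDIX: PROOF OF LEMMA 3.1

By symmetry we may take $s=1$ and $t=2$. We show that

$$K:=H_{12}\eta_1\eta_2+(H_{12})^3y_1y_2$$

is a positive semi-definite kernel in $(z_1,z_2)$ when the other examples are fixed. The method, expansion in powers of an inner product, is classical (see Schoenberg [10]).

*Regularization*

For $a>0$, the matrix $X(A_T+aI)^{-1}X'=\sum_i\frac{\lambda_i}{\lambda_i+a}u_iu_i'$ has entries in $[-1,1]$ and tends to $H$ as $a\to0$. If we use it in place of $H$ to define $h_t$, $\eta_t$ and $K$, then

$$|K|\le(|\varepsilon_1|+Y)(|\varepsilon_2|+Y)+Y^2. \tag{3}$$

The right side is integrable. By dominated convergence it suffices to prove $\mathrm EK\ge0$ after this replacement, which we make from now on.

*The Two-by-Two Block*

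Condition on $z_3,\dots,z_T$ and put $B:=aI+\sum_{t\ge3}x_tx_t'$. Let $Z$ be the matrix with rows $x_1',x_2'$, and let $G:=ZB^{-1}Z'$. Since $(I+G)Z=ZB^{-1}(B+Z'Z)$, the upper left $2\times2$ block of $H$ is

$$Z(B+Z'Z)^{-1}Z'=(I+G)^{-1}G=I-(I+G)^{-1}.$$

For $t=1,2$ define the following functions of $z_t$ alone:

$$d_t:=(1+x_t'B^{-1}x_t)^{-1/2},\quad g_t:=d_tB^{-1/2}x_t,\quad\alpha_t:=d_t(\varepsilon_t+y_t),\quad\beta_t:=d_t^3y_t .$$

Because $\|g_t\|<1$, the number $\rho:=g_1\cdot g_2$ lies in $(-1,1)$. Put $\sigma:=1/(1-\rho^2)$. Inverting $I+G$ gives

$$H_{12}=\rho\sigma d_1d_2,\qquad h_t=1-\sigma d_t^2,\qquad d_t\eta_t=\alpha_t-\sigma\beta_t .$$

*Expansion of the Kernel*

The sums over $j\ge1$ of $\rho^{2j-2}$, $j\rho^{2j-2}$ and $j^2\rho^{2j-2}$ are $\sigma$, $\sigma^2$ and $(1+\rho^2)\sigma^3$. Therefore

$$
\begin{aligned}
K&=\rho\sigma(\alpha_1-\sigma\beta_1)(\alpha_2-\sigma\beta_2)+\rho^3\sigma^3\beta_1\beta_2\\
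&=\rho\big(\sigma\alpha_1\alpha_2-\sigma^2(\alpha_1\beta_2+\beta_1\alpha_2)+(1+\rho^2)\sigma^3\beta_1\beta_2\big)\\
&=\sum_{j\ge1}\rho^{2j-1}(\alpha_1-j\beta_1)(\alpha_2-j\beta_2)\\
&=\sum_{j\ge1}\Phi_j(z_1)\cdot\Phi_j(z_2),
\end{aligned}
$$

where $\Phi_j(z_t):=(\alpha_t-j\beta_t)\,g_t^{\otimes(2j-1)}$ and $\otimes$ denotes the tensor power.

This identity and (3) hold for all values of $z_1$ and $z_2$. Setting $z_2=z_1$ shows that $\sum_j\|\Phi_j(z_1)\|^2\le(|\varepsilon_1|+Y)^2+Y^2$, which is integrable. By the Cauchy–Schwarz inequality we may therefore integrate the series term by term. Since $z_1$ and $z_2$ are i.i.d. and independent of the other examples,

$$\mathrm E(K\mid z_3,\dots,z_T)=\sum_{j\ge1}\big\|\mathrm E(\Phi_j(z_1)\mid z_3,\dots,z_T)\big\|^2\ge0 .\qquad∎$$
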